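# Sharp Rates for Copula Quantile Regression with Complete or Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Backer, El Ghouch and Van Keilegom (2017) estimate a conditional quantile by a weighted sample quantile whose weights involve bivariate kernel copula densities with bandwidth $h$. Their main theorem describes this estimator up to an error $o_p((nh^2)^{-1/2})$. We show that its fluctuations are of the smaller order $(nh)^{-1/2}$. We give a linear representation at that scale, uniform in the covariate and the quantile level, and a normal limit with explicit positive variance in every dimension. The representation extends, without sample splitting, to simplified vines in which all pair copulas are nonparametric. For bounded positive pair copula densities of Hölder smoothness $s>3/2$ we then determine the pointwise minimax rates. The rate is $n^{-s/(2s+1)}$ in the semiparametric model. In a nonparametric vine it is $n^{-s/(2s+1)}$ if the response belongs to no conditioning set, and $n^{-s/(2s+2)}$ otherwise.

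**Key words:** censored quantile regression, vine copulas, kernel smoothing, Bahadur representation, minimax rate.

## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes how the whole distribution of a response $T$ varies with a $d$-dimensional covariate $\boldsymbol X$. Without structural assumptions, its accuracy deteriorates quickly as $d$ grows. Copulas supply one such structure. Noh et al. (2013, 2015) wrote conditional means and quantiles as weighted unconditional ones, with a parametric copula density as the weight. Dette et al. (2014) showed that a wrong parametric family can then distort the fit severely.

De Backer et al. (2017) responded by estimating the copula of $T$ with each covariate nonparametrically, keeping a parametric model only for the copula of $\boldsymbol X$ given $T$. They also allowed for right censoring. Their Theorem 3.1 (we follow the arXiv version) expands the estimator with a remainder $o_p((nh^2)^{-1/2})$, and their Corollary 3.2 gives a normal limit at that scale for $d=2$. With a bias of order $h^2$, this yields the rate $n^{-1/3}$ of bivariate density estimation.

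Later work has concentrated on vines. Nagler and Czado (2016) obtained the bivariate rate for the density of a nonparametric simplified vine in any dimension. Kraus and Czado (2017) introduced D-vine quantile regression, and Tepegjozova et al. (2022) proved consistency of a nonparametric version.

The work closest to ours is that of Nagler and Vatter (2024). They derive weak convergence of copula-weighted estimating equations from an assumed linear expansion of the weights, and they observe that averaging over the response removes one dimension from the rate. The 2018 preprint of their paper discusses that assumption for parametric and full-dimensional kernel weights. For vine weights it reports, from simulations, the rate of a regression on a single covariate.

In this paper we prove the required expansion from primitive conditions and determine when the univariate rate is attainable. For the semiparametric estimator, we sharpen the theorem of De Backer et al. to the scale $(nh)^{-1/2}$. For twice differentiable densities this improves $n^{-1/3}$ to $n^{-2/5}$, which we show to be optimal. For nonparametric vines, which their theory does not cover, the answer depends on the position of the response. If some pair copula is conditioned on $T$, no estimator attains the univariate rate uniformly over the Hölder class. That rate is recovered when certain curves in the unit square have non-vanishing speed.

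Three earlier ideas are used. The gain from integrating a kernel estimator is that of marginal integration (Newey, 1994; Linton and Nielsen, 1995). Estimated arguments of a kernel are handled by entropy bounds, as in Mammen et al. (2012). Finally, errors in conditional margins average out under the simplifying assumption. This was shown for the empirical conditional copula by Gijbels et al. (2015) and Portier and Segers (2018), and conjectured for vines by Hobæk Haff and Segers (2015). We need a version of this effect for densities that can be carried from one tree to the next.

Section 2 defines the models and estimators, and Section 3 states the results. Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology and Estimation

### 2.1 Copula-based estimator for complete data

Let $F_0,F_1,\dots,F_d$ be the continuous distribution functions of $T,X_1,\dots,X_d$. Let $c$ be the density of $U=(U_0,\dots,U_d)=(F_0(T),F_1(X_1),\dots,F_d(X_d))$. The target is the $\tau$-th quantile $m_\tau(\boldsymbol x)$ of $T$ given $\boldsymbol X=\boldsymbol x$.

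We recall the facts about regular vines that we need (Bedford and Cooke, 2002). A regular vine on $\{0,\dots,d\}$ consists of edges $e=(a,b|D)$ arranged in $d$ trees, with $|D|=k-1$ in tree $k$. Each edge may be read in either orientation. The first tree spans $\{0,\dots,d\}$. If $(a,b|D)$ is an edge and $D\ne\emptyset$, then $(a,k|D\setminus k)$ is an edge for one $k\in D$.

Write $V_{a|D}(u)=\mathbb P(U_a\le u_a\mid U_D=u_D)$ and $V_e=(V_{a|D},V_{b|D})$. The vine is *simplified* if $V_e(U)$ is independent of $U_D$ for every edge. With $c_e$ denoting the density of $V_e(U)$, we then have

$$c=\prod_e c_e(V_e),\qquad V_{j|\emptyset}(u)=u_j,\qquad V_{a|D\cup b}=H_e(V_e),\qquad H_e(v,w)=\int_0^v c_e(v',w)\,dv'. \tag{2.1}$$

Every choice of bivariate copula densities $c_e$ defines such a distribution. We consider two models.

- **Model SP** is that of De Backer et al. With $\boldsymbol V=(V_{1|0},\dots,V_{d|0})$, it states that $c(u)=c_\theta(\boldsymbol V(u))\prod_{j=1}^d c_{j0}(u_j,u_0)$, where $c_\theta$ belongs to a parametric family of $d$-variate copula densities. In this model, "edge" refers only to the $d$ nonparametric pairs $(j,0)$.
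- **Model NP** is (2.1) for a given regular vine, with every $c_e$ nonparametric.

Let $K_h(v,v')$ be a boundary-corrected kernel on $[0,1]$. The copula density is estimated in four steps.

1. Let $\widehat F_j$ be the empirical distribution functions with divisor $n+1$, and let $\widehat U_i$ be the resulting vectors of rescaled ranks. Put $\widehat V_{j|\emptyset}(u)=u_j$.
2. For each edge of the current tree, compute
$$\widehat p_e(v,w)=\frac1n\sum_{i=1}^nK_h\big(v,\widehat V_{a|D}(\widehat U_i)\big)K_h\big(w,\widehat V_{b|D}(\widehat U_i)\big).$$
Define $\widehat p_{e,1}(v)$ and $\widehat p_{e,2}(w)$ by keeping only the first or only the second factor. Truncate all three from below at $1/n$.
3. In both orientations, set
$$\widehat c_e(v,w)=\frac{\widehat p_e(v,w)}{\widehat p_{e,1}(v)\widehat p_{e,2}(w)},\qquad \widehat H_e(v,w)=\frac{\int_0^v\widehat p_e(v',w)\,dv'}{\int_0^1\widehat p_e(v',w)\,dv'},\qquad \widehat V_{a|D\cup b}=\widehat H_e(\widehat V_e).$$
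4. In model NP, repeat steps 2 and 3 through all trees. In model SP, stop after the first tree and estimate $\theta$ from the $\widehat{\boldsymbol V}(\widehat U_i)$. Substitution into the formula for $c$ gives $\widehat c$.

In the first tree, $\widehat p_{e,1}$ and $\widehat p_{e,2}$ are Riemann sums equal to $1+O((nh)^{-1})$. Dividing by them affects none of our results, so in model SP this is the procedure of De Backer et al. with a particular kernel estimator. In later trees our proof does use the division.

### 2.2 Copula-based estimator for censored data

Now suppose that we observe $n$ independent copies of $(Y,\Delta,\boldsymbol X)$, where $Y=\min(T,C)$ and $\Delta=\mathbb 1(T\le C)$. Given $\boldsymbol X=\boldsymbol x$, the variable $C$ is independent of $T$ and has distribution function $G_C(\cdot|\boldsymbol x)$.

Following De Backer et al., we impose the copula model on the law of $(Y,\boldsymbol X)$ given $\Delta=1$. From now on $F_j$, $U$ and $c$ refer to that law, and steps 1–4 are applied to the $N=\sum_i\Delta_i$ uncensored observations. Let $W_i(\boldsymbol x)=\Delta_i/\{1-G_C(Y_i-|\boldsymbol x)\}$, and let $\widehat W_i(\boldsymbol x)$ be its analogue based on an estimator of $G_C$. With $\rho_\tau(z)=z\{\tau-\mathbb 1(z<0)\}$, the estimator $\widehat m_\tau(\boldsymbol x)$ is the smallest minimiser in $y$ of

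$$\sum_{i=1}^n\rho_\tau(Y_i-y)\,\widehat W_i(\boldsymbol x)\,\widehat c\big(\widehat F_0(Y_i),\widehat F_1(x_1),\dots,\widehat F_d(x_d)\big). \tag{2.2}$$

Complete data correspond to $W_i=\widehat W_i=1$.

Put $u_{\boldsymbol x}(t)=(t,F_1(x_1),\dots,F_d(x_d))$ and $\omega_{\boldsymbol x}(t)=1/\{1-G_C(F_0^{-1}(t)-|\boldsymbol x)\}$. Under (C3) below, Bayes' formula shows that $F_0(T)$ given $\boldsymbol X=\boldsymbol x$ has the density

$$\pi_{\boldsymbol x}(t)=\frac{\omega_{\boldsymbol x}(t)\,c(u_{\boldsymbol x}(t))}{\int_0^1\omega_{\boldsymbol x}(t')\,c(u_{\boldsymbol x}(t'))\,dt'},\qquad\text{and}\qquad F_{T|\boldsymbol X}(y|\boldsymbol x)=\int_0^{F_0(y)}\pi_{\boldsymbol x}(t)\,dt. \tag{2.3}$$

We use this version of the conditional law throughout.

## 3 Asymptotic Properties

Let $\mathcal X$ be a set of covariate values and $\mathcal T\subset(0,1)$ a set of levels. Either may be a single point. Fix $s>3/2$ and $M\ge2$.

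**(C1)** Each $c_e$ is at least $1/M$ and has $s$-Hölder norm at most $M$ on $[0,1]^2$. That is, its derivatives of order up to $k=\lceil s\rceil-1$ are bounded by $M$, and those of order $k$ are $(s-k)$-Hölder with constant $M$.

**(C2)** For $\boldsymbol x\in\mathcal X$ and all $j\ge1$, $1/M\le F_j(x_j)\le1-1/M$. For $\tau\in\mathcal T$, within distance $1/M$ of $m_\tau(\boldsymbol x)$, the density $f_{T|\boldsymbol X}(\cdot|\boldsymbol x)$ exists, takes values in $[1/M,M]$ and is $M$-Lipschitz.

**(C3)** $\mathbb P(\Delta=1)\ge1/M$. For some $y^*\le\infty$, we have $T\le y^*$ almost surely and $1-G_C(y-|\boldsymbol x)\ge1/M$ for all real $y\le y^*$ and $\boldsymbol x\in\mathcal X$. For some $\varrho_n\to0$,
$$\sup_{\boldsymbol x\in\mathcal X}\frac1n\sum_{i=1}^n|\widehat W_i(\boldsymbol x)-W_i(\boldsymbol x)|=O_p(\varrho_n).$$

**(C4)** For some $\eta>0$, $n^{-1/4+\eta}\le h\le n^{-\eta}$. The kernel $K_h$ is $C^2$ on $[0,1]^2$ and vanishes for $|v-v'|\ge h$. Its derivatives of order $k\le2$ are $O(h^{-1-k})$. It reproduces polynomials: $\int_0^1K_h(v,v')q(v')\,dv'=q(v)$ whenever $\deg q<s$. For $h\le v\le1-h$ it equals $h^{-1}K((v'-v)/h)$, with $K$ fixed.

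**(C5)** (Model SP only.) The set $\Theta$ is open, $c_\theta(v)$ is positive and $C^2$ on $\Theta\times(0,1)^d$, and its bivariate margins are locally bounded on $(0,1)^2$. The estimator $\widehat\theta$ is consistent and, with probability tending to one, solves $\sum_iS_{\widehat\theta}(\widehat{\boldsymbol V}(\widehat U_i))=0$. Here $S$ is $C^2$ on $\Theta\times[0,1]^d$. At the true parameter, $\mathbb ES_\theta(\boldsymbol V(U))=0$ and $\Omega=\mathbb E\nabla_\theta S_\theta(\boldsymbol V(U))$ is invertible.

The last part of (C3) follows from a uniform bound of order $\varrho_n$ on the error in estimating $G_C$. For complete data, $\varrho_n=0$. The equivalent kernels of local polynomial fitting with a smooth compactly supported weight satisfy (C4). Condition (C5) covers, for example, a Gaussian $c_\theta$ fitted by inverting Spearman's rho.

These conditions and the high-level conditions of De Backer et al. are not nested. They assume two-sided bounds on $c$ along the line $u_{\boldsymbol x}(\cdot)$, whereas (C1) imposes such bounds on each whole square. On the other hand, we assume nothing about the accuracy or the derivatives of $\widehat c_e$.

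We next define the linear term. Let $P$ be the law of $U$ and $P_N$ the empirical law of the uncensored $U_i$. Integration under $P$ always keeps the data fixed. The errors of kernel estimators based on the true $V_e(U_i)$ are

$$\xi_e(v,w)=P_N\{K_h(v,V_{a|D})K_h(w,V_{b|D})\}-c_e(v,w),$$
$$\xi_{e,1}(v)=P_NK_h(v,V_{a|D})-1,\qquad\xi_{e,2}(w)=P_NK_h(w,V_{b|D})-1.$$

Put $\zeta_e(v,w)=\int_0^v\xi_e(v',w)\,dv'-H_e(v,w)\int_0^1\xi_e(v',w)\,dv'$. Starting from $\Lambda_{j|\emptyset}=0$, define functions on $[0,1]^{d+1}$ by

$$\Lambda^\circ_{a|D}=\Lambda_{a|D}-P(\Lambda_{a|D}\mid V_{a|D}),\qquad\Lambda_{a|D\cup b}=\zeta_e(V_e)+\nabla H_e(V_e)^{\mathsf T}\Lambda_e^\circ, \tag{3.1}$$

where $\Lambda_e^\circ=(\Lambda^\circ_{a|D},\Lambda^\circ_{b|D})^{\mathsf T}$. The conditional mean is taken by averaging over $U_D$ with $V_{a|D}$ held fixed. Let

$$L_e=\frac{\xi_e(V_e)}{c_e(V_e)}-\xi_{e,1}(V_{a|D})-\xi_{e,2}(V_{b|D})+\nabla\log c_e(V_e)^{\mathsf T}\Lambda_e^\circ .$$

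In model NP, set $L=\sum_eL_e$. In model SP, set

$$L=\sum_{j=1}^d\big\{L_{j0}+\partial_j\log c_\theta(\boldsymbol V)\,\Lambda_{j|0}\big\}+\nabla_\theta\log c_\theta(\boldsymbol V)^{\mathsf T}\Lambda_\theta,\qquad\Lambda_\theta=-\Omega^{-1}\sum_{j=1}^dP\{\partial_jS_\theta(\boldsymbol V)\Lambda_{j|0}\}.$$

In both models, given $N$, $L$ is an average of $N$ independent and identically distributed random functions.

The rate depends on the curves $\gamma_{e,\boldsymbol x}(t)=V_e(u_{\boldsymbol x}(t))$ along which the pair copulas are evaluated. Let $E_0$ be the set of edges whose conditioning set contains the response index $0$. This set is empty in model SP. With $|\cdot|$ denoting the maximum norm, define

$$I(h)=h+\sum_{e\in E_0}\sup_{\boldsymbol x\in\mathcal X}\int_0^1\!\!\int_0^1\mathbb 1\{|\gamma_{e,\boldsymbol x}(t)-\gamma_{e,\boldsymbol x}(t')|\le4h\}\,dt\,dt',\qquad r_n=h^s+\Big(\frac{I(h)}{nh^2}\Big)^{1/2}.$$

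Finally, let $\psi_{\tau,\boldsymbol x}(t)=\tau-\mathbb 1\{t\le F_0(m_\tau(\boldsymbol x))\}$ and

$$\mathcal L_n(\tau,\boldsymbol x)=\frac1{f_{T|\boldsymbol X}(m_\tau(\boldsymbol x)|\boldsymbol x)}\int_0^1\psi_{\tau,\boldsymbol x}(t)\,\pi_{\boldsymbol x}(t)\,L(u_{\boldsymbol x}(t))\,dt.$$

**Theorem 3.1.** *Assume (C1)–(C5), in either model and for any $d\ge1$. There is $\kappa>0$ such that*

$$\sup_{\tau\in\mathcal T,\ \boldsymbol x\in\mathcal X}\big|\widehat m_\tau(\boldsymbol x)-m_\tau(\boldsymbol x)-\mathcal L_n(\tau,\boldsymbol x)\big|=O_p(n^{-\kappa}r_n+\varrho_n).$$

*Given $N$, the term $\mathcal L_n(\tau,\boldsymbol x)$ has a nonrandom mean $b_n(\tau,\boldsymbol x)=O(h^s)$ and variance $O(I(h)/(Nh^2))$. Moreover, $\sup_{\tau,\boldsymbol x}|\mathcal L_n(\tau,\boldsymbol x)|=O_p(r_n\sqrt{\log n})$.*

In model SP we have $r_n=h^s+(nh)^{-1/2}$. Suppose that $nh^{2s+2}=O(1)$ and $\varrho_n=o((nh^2)^{-1/2})$. The theorem then gives $(nh^2)^{1/2}(\widehat m_\tau-m_\tau-b_n)\to0$ in probability. For the kernel estimators considered here, the limit under the normalisation of De Backer et al. is therefore degenerate. The nondegenerate limit is as follows.

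**Corollary 3.2.** *In model SP, fix $\tau$ and $\boldsymbol x$. Assume (C1)–(C5), $nh^{2s+1}=O(1)$ and $\varrho_n=o((nh)^{-1/2})$. Then*

$$(nh)^{1/2}\{\widehat m_\tau(\boldsymbol x)-m_\tau(\boldsymbol x)-b_n(\tau,\boldsymbol x)\}\xrightarrow{\ d\ }\mathcal N(0,\sigma^2),$$

*where*

$$\sigma^2=\frac{\int K^2}{\mathbb P(\Delta=1)\,f^2_{T|\boldsymbol X}(m_\tau(\boldsymbol x)|\boldsymbol x)}\sum_{j=1}^d\int_0^1\frac{\psi^2_{\tau,\boldsymbol x}(t)\,\pi^2_{\boldsymbol x}(t)}{c_{j0}(F_j(x_j),t)}\,dt>0 .$$

Each covariate contributes one term to the variance. Estimation of $\theta$ and of the conditional margins contributes none. For $d=1$ and complete data, $\sigma^2$ reduces to the familiar $\tau(1-\tau)\int K^2/f_{T|\boldsymbol X}^2$. The bias may be dropped if $nh^{2s+1}\to0$.

**Corollary 3.3.** *In model NP, fix $\tau$ and $\boldsymbol x$ and assume (C1)–(C4). Suppose that $|\gamma_{e,\boldsymbol x}'(t)|\ge1/M$ for all $t$ and all $e\in E_0$.*

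*(i) We have $\widehat m_\tau(\boldsymbol x)-m_\tau(\boldsymbol x)=O_p(h^s+(nh)^{-1/2}+\varrho_n)$.*

*(ii) Suppose in addition that the first tree consists of the edges $(j,0)$, and that all level sets of the functions $t\mapsto H_{j0}(F_j(x_j),t)$ are Lebesgue null. Let $h$ and $\varrho_n$ be as in Corollary 3.2. Then $(nh)^{1/2}(\widehat m_\tau-m_\tau-b_n)/\sigma_n\to\mathcal N(0,1)$ in distribution, for a bounded nonrandom sequence $\sigma_n$ with $\liminf\sigma_n^2\ge\sigma^2$.*

If a curve pauses at a point, the quantile depends on the value of a bivariate density at that point, and integration over $t$ no longer helps. Our last result shows that this obstacle applies to every estimator.

Fix $\tau$, $\boldsymbol x$ and $M\ge\max\{2,1/\tau,1/(1-\tau)\}$. Let $\mathcal P$ be the class of complete-data distributions in the model that satisfy (C1) and (C2). In model SP, let $\theta$ range over a compact set on which (C5) holds uniformly and which includes the independence copula. We call $a_n$ the *minimax rate* if two properties hold. First, some estimator has error $O_p(a_n)$ uniformly over $\mathcal P$. Second, for some $\alpha_0>0$,

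$$\liminf_{n\to\infty}\ \inf_{\widetilde m}\ \sup_{\mathcal P}\ \mathbb P\{|\widetilde m-m_\tau(\boldsymbol x)|\ge\alpha_0a_n\}>0,$$

where the infimum is over all estimators.

**Theorem 3.4.** *Let $s>3/2$. For every $d$ and every regular vine, the minimax rate is given below. It is attained by (2.2) with the stated bandwidth.*

| Model | Minimax rate | Bandwidth |
|---|---|---|
| SP | $n^{-s/(2s+1)}$ | $n^{-1/(2s+1)}$ |
| NP with $E_0=\emptyset$ | $n^{-s/(2s+1)}$ | $n^{-1/(2s+1)}$ |
| NP with $E_0\neq\emptyset$ | $n^{-s/(2s+2)}$ | $n^{-1/(2s+2)}$ |

*The lower bounds hold even with known margins and known $\theta$. The upper bounds persist under censoring if (C3) holds uniformly with $\varrho_n$ of at most the order of the rate.*

The second row contains the vine structures of Kraus and Czado (2017) and Tepegjozova et al. (2022). For $d\ge2$, the third row contains the structure of the fully nonparametric competitor in the simulations of De Backer et al. Their parametric second stage therefore improves the exponent of the worst-case rate.

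## 4 Conclusion

Semiparametric copula quantile regression attains the rate of a univariate smoother in any dimension, and this rate is optimal. With all pair copulas nonparametric, the same holds uniformly over the Hölder class exactly when no pair copula is conditioned on the response. The results concern a correctly specified structure and a nonrandom bandwidth. They leave open the case $s\le3/2$, unbounded nonparametric pair copula densities, and adaptation to $s$.

## Appendix

We condition on $\Delta_1,\dots,\Delta_n$. With probability tending to one, $n/(2M)\le N\le n$, so $N$ may be replaced by $n$ in all orders of magnitude. Constants in $\lesssim$ and $O(\cdot)$ depend on the distribution only through the bounds in the conditions. All statements are therefore uniform over classes on which the conditions hold uniformly. Put

$$\delta=h^s+\{\log n/(nh)\}^{1/2},\qquad\varepsilon=\delta h^{-1/2},\qquad\lambda=n^{-2\kappa}.$$

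By (C4) and $s>3/2$, we can choose $\kappa>0$ such that $h^{1/2}+\delta h^{-3/2}\log^2n\le\lambda^2$ for large $n$. Then

$$\delta\le\varepsilon\le\lambda h,\qquad\varepsilon^2+h\varepsilon+\delta^{3/2}+n^{-1/2}+(nh)^{-1}\lesssim\lambda\delta. \tag{A.1}$$

We use the submultiplicative norm $\|f\|_h=\|f\|_\infty+h\,\mathrm{Lip}(f)$, and write $O_h(\cdot)$ for a bound in this norm. We write $\boldsymbol K(z,z')=K_h(z_1,z_1')K_h(z_2,z_2')$, and $B(z,r)$ for a closed ball in the maximum norm. By (C1), $\nabla c_e$ and $\nabla H_e$ are bounded and $1/2$-Hölder.

### Preliminary results

For a constant $A$, let $\mathcal Z$ be the class of functions $Z$ on $[0,1]^2$ with $Z(0,\cdot)=Z(1,\cdot)=0$ and

$$\|Z(v,\cdot)-Z(v',\cdot)\|_\infty\le A\varepsilon|v-v'|,\qquad\|Z(v,\cdot)-Z(v',\cdot)\|_h\le A\delta|v-v'|^{1/2}.$$

Let $\mathcal W$ consist of all collections $\widetilde V=(\widetilde V_{a|D})$ obtained from the recursion (2.1) by two changes. Each $u_j$ is replaced by $u_j+Z_j(u_j)$, and each oriented $H_e$ is replaced by $H_e+Z_e$. All perturbations belong to $\mathcal Z$, and the $Z_j$ do not depend on their second argument.

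For large $n$, each $H_e+Z_e$ increases from 0 to 1 in its first argument and has a bounded Lipschitz constant. Hence $\widetilde V$ depends on the perturbations in a Lipschitz manner for the supremum norm. In particular, $\|\widetilde V-V\|_\infty\lesssim\delta=o(h)$. Lemmas A.1–A.3 hold for every fixed $A$.

**Lemma A.1.** *Let $f_{\widetilde V}$, $\widetilde V\in\mathcal W$, be functions with $|f_{\widetilde V}-f_{\widetilde V'}|\le\Upsilon\|\widetilde V-\widetilde V'\|_\infty$ for a fixed function $\Upsilon$. For every fixed $q\ge1$,*

$$\Big\|\sup_{\mathcal W}|(P_N-P)(f_{\widetilde V}-f_V)|\Big\|_{L^q}\lesssim\frac{\delta\log^{3/2}n}{(nh)^{1/2}}\,\big\|(P_N\Upsilon^2)^{1/2}\big\|_{L^q}.$$

*Proof.* We first cover $\mathcal Z$. For $0<\rho\le1/2$, let $k=\lceil2\log_2(1/\rho)\rceil$ and $v_l=2^{-l}\lfloor2^lv\rfloor$. Then

$$Z(v,\cdot)=\sum_{l=1}^k\{Z(v_l,\cdot)-Z(v_{l-1},\cdot)\}+O(\rho\delta).$$

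As $v$ varies, level $l$ involves at most $2^l$ nonzero increments. Each has $\|\cdot\|_h$-norm at most $A\delta2^{-l/2}$.

By the usual piecewise linear approximation of Lipschitz functions, a $\|\cdot\|_h$-ball of radius $r$ on $[0,1]$ has supremum-norm entropy $\lesssim r/(hr')$ at accuracy $r'$. Cover each increment at accuracy $\rho\delta/k$. The entropy of $\mathcal Z$, and hence of $\mathcal W$, at accuracy $O(\rho\delta)$ is then

$$\lesssim\sum_{l\le k}\frac{2^{l/2}k}{h\rho}\lesssim\frac{\log(1/\rho)}{h\rho^2}.$$

Now symmetrise (van der Vaart and Wellner, 1996, Lemma 2.3.1). Restricting to a $\delta/n$-net containing $V$ costs at most $(\delta/n)(P_N\Upsilon^2)^{1/2}$. Given the data, the symmetrised process is sub-Gaussian for the metric $(P_N\Upsilon^2/N)^{1/2}\|\cdot\|_\infty$. Every $L^q$-norm of the supremum of its increments is bounded by a multiple of the entropy integral (ibid., Corollary 2.2.5). That integral is

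$$\lesssim(P_N\Upsilon^2/N)^{1/2}\,\delta h^{-1/2}\int_{1/n}^{1/2}\rho^{-1}\sqrt{\log(1/\rho)}\,d\rho,$$

which gives the claim. ∎

The next lemma is where the simplifying assumption enters. It shows that the terms of order $\varepsilon$ in the density of perturbed pseudo-observations are purely marginal.

**Lemma A.2.** *Let $\widetilde V\in\mathcal W$ and $e=(a,b|D)$. Put $\beta_a(v)=P(\widetilde V_{a|D}\le v)-v$, define $\beta_b$ likewise, and let $\beta(v,w)=(\beta_a(v),\beta_b(w))^{\mathsf T}$. Uniformly over $\mathcal W$, the function $\beta_a$ vanishes at 0 and 1, and*

$$\mathrm{Lip}(\beta_a)\lesssim\varepsilon,\qquad|\beta_a(v)-\beta_a(v')|\lesssim\delta|v-v'|^{1/2}, \tag{A.2}$$

$$\beta_a(v)=-P(\widetilde V_{a|D}-V_{a|D}\mid V_{a|D}=v)+O(\lambda\delta). \tag{A.3}$$

*Almost everywhere, the density of $\widetilde V_e$ under $P$ equals*

$$c_e(v,w)\{1+\beta_a'(v)+\beta_b'(w)\}+(\nabla c_e^{\mathsf T}\beta)(v,w)+O(\lambda\delta). \tag{A.4}$$

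*Proof.* Fix $u_D$. The function $V_{a|D}$ is the last term of a chain $z_0=u_a$, $z_{k+1}=H_k(z_k,w_k)$, in which the $w_k$ depend only on $u_D$. The perturbed chain satisfies $\tilde z_{k+1}=(H_k+Z_k)(\tilde z_k,\tilde w_k)$, where $\tilde w_k$ also depends only on $u_D$. Writing $c_k=\partial_1H_k$, we get $d\tilde z_{k+1}/d\tilde z_k=c_k(z_k,w_k)\{1+O(\varepsilon)\}$ almost everywhere. Moreover,

$$\tilde z_{k+1}-z_{k+1}=Z_k(\tilde z_k,\tilde w_k)+(\tilde z_k-z_k)\int_0^1c_k\big(z_k+r(\tilde z_k-z_k),\tilde w_k\big)dr+\int_0^{z_k}\{c_k(z,\tilde w_k)-c_k(z,w_k)\}\,dz.$$

All $z_k$ and $\tilde z_k$ are bi-Lipschitz in $u_a$ with bounded constants. By induction, each of the three terms is $O(\delta)$ and is $1/2$-Hölder in $u_a$ with constant $O(\delta)$.

It follows that $\widetilde V_{a|D}=\chi_a(V_{a|D},u_D)$, where $\chi_a(\cdot,u_D)$ is a bi-Lipschitz increasing bijection of $[0,1]$ and $\chi_a-\mathrm{id}$ satisfies the bounds (A.2). Let $\phi_a(\cdot,u_D)$ be its inverse. Since $\phi_a-\mathrm{id}=-(\chi_a-\mathrm{id})\circ\phi_a$, the function $\phi_a-\mathrm{id}$ satisfies the same bounds and equals $-(\chi_a-\mathrm{id})+O(\varepsilon\delta)$.

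The variable $V_{a|D}(U)$ is uniform and independent of $U_D$. Hence $\beta_a(v)=\mathbb E\phi_a(v,U_D)-v$, which proves (A.2) and (A.3).

Since $V_e(U)$ is independent of $U_D$, the density of $\widetilde V_e$ is $\mathbb E\{c_e(\phi_a,\phi_b)\phi_a'\phi_b'\}$, with $\phi_a=\phi_a(v,U_D)$ and $\phi_b=\phi_b(w,U_D)$. Insert

$$c_e(\phi_a,\phi_b)=c_e(v,w)+(\phi_a-v,\phi_b-w)\nabla c_e(v,w)+O(\delta^{3/2})$$

and $\phi_a'\phi_b'=1+(\phi_a'-1)+(\phi_b'-1)+O(\varepsilon^2)$. Taking expectations and using (A.1) gives (A.4). ∎

For $\widetilde V\in\mathcal W$, define

$$R_e(z)=(P_N-P)\{\boldsymbol K(z,\widetilde V_e)-\boldsymbol K(z,V_e)\},$$

and let $R_{e,1}$ and $R_{e,2}$ be the univariate analogues. Let $\Xi=h^{-2}\max_e\sup_zP_N\{V_e\in B(z,2h)\}$. Binomial tail bounds on a grid of $O(h^{-2})$ squares show that $\Xi\lesssim1$ with probability tending to one, and that all moments of $\Xi$ are bounded.

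**Lemma A.3.** *With probability tending to one, the following hold uniformly over $\mathcal W$, oriented edges $e$, intervals $J\subset[0,1]$ and $k=1,2$:*

$$\|\xi_e\|_h\lesssim\varepsilon,\qquad\|\xi_{e,k}\|_h\lesssim\delta,\qquad\Big\|\int_J\xi_e(v,\cdot)\,dv\Big\|_h\lesssim\delta|J|^{1/2}.$$

*The same bounds, multiplied by $\lambda$, hold for $R_e$ and $R_{e,k}$. If $0\in\{a,b\}\cup D$, then also, uniformly in $t\in[0,1]$ and $\boldsymbol x\in\mathcal X$,*

$$\Big|\int_0^t\xi_e(\gamma_{e,\boldsymbol x}(t'))\,dt'\Big|\lesssim r_n\sqrt{\log n},\qquad\Big|\int_0^tR_e(\gamma_{e,\boldsymbol x}(t'))\,dt'\Big|\lesssim\lambda r_n .$$

*Proof.* Taylor's formula, the reproduction of polynomials and the derivative of the reproducing identity give $\|\mathbb E\xi_e\|_h\lesssim h^s$. Also $\mathbb E\xi_{e,k}=0$.

For a finite nonrandom measure $\mu$ on the square, put $\mathcal E(\mu)=(|\mu|\otimes|\mu|)\{(z,z'):|z-z'|\le4h\}$. Let $\mathcal D$ be one of the operators $\mathrm{id}$, $h\partial_{z_1}$, $h\partial_{z_2}$, and set $\Phi(z')=\int\mathcal D\boldsymbol K(z,z')\,d\mu(z)$. Then

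$$|\Phi(z')|+h|\nabla\Phi(z')|\lesssim h^{-2}|\mu|(B(z',h)).$$

Squaring and applying Fubini's theorem gives

$$P\Phi(V_e)^2\lesssim\mathcal E(\mu)/h^2,\qquad\|\Phi\|_\infty\lesssim\mathcal E(\mu)^{1/2}/h^2. \tag{A.5}$$

By Bernstein's inequality, outside an event whose probability is below any prescribed negative power of $n$,

$$\Big|\int\mathcal D(\xi_e-\mathbb E\xi_e)\,d\mu\Big|\lesssim\{\mathcal E(\mu)\log n/(nh^2)\}^{1/2}. \tag{A.6}$$

Next apply Lemma A.1 to $f_{\widetilde V}=\Phi(\widetilde V_e)$. Since $\|\widetilde V_e-V_e\|_\infty\le h$, we may take $\Upsilon$ to be a multiple of $h^{-3}|\mu|(B(V_e,2h))$. Fubini's theorem gives $P_N\Upsilon^2\lesssim h^{-4}\,\Xi\,\mathcal E(\mu)$. The resulting $L^q$ bound is $\lesssim\lambda^2\{\mathcal E(\mu)/(nh^2)\}^{1/2}$. Markov's inequality with large $q$ then gives, outside an equally small event,

$$\sup_{\mathcal W}\Big|\int\mathcal DR_e\,d\mu\Big|\le\lambda\{\mathcal E(\mu)/(nh^2)\}^{1/2}. \tag{A.7}$$

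We use three families of measures.

- Point masses have $\mathcal E=1$.
- Lebesgue measure on $J\times\{w\}$ has $\mathcal E\lesssim h|J|$. Only $|J|\ge h$ is needed, since the pointwise bounds cover shorter intervals.
- The image of Lebesgue measure on $[0,t]$ under $\gamma_{e,\boldsymbol x}$ has $\mathcal E\lesssim I(h)$. For $0\in D$ this is the definition of $I(h)$. For $0\in\{a,b\}$, one coordinate of the curve has derivative at least $M^{-d}$, so $\mathcal E\lesssim h$.

Each family is indexed by a bounded finite-dimensional parameter, which is $u_{\boldsymbol x}(t)$ for the third. The left sides of (A.6) and (A.7) are Lipschitz in this parameter with a nonrandom constant $O(h^{-3})$. A union bound over an $n^{-3}$-net therefore makes the bounds uniform.

The univariate bounds follow in the same way. There $\Phi$ is $O(h^{-1})$ and $\Upsilon$ is $O(h^{-2})$, and both are supported on a strip of width $O(h)$. Thus $P\Phi(V_e)^2\lesssim h^{-1}$ and $P_N\Upsilon^2\lesssim h^{-3}\Xi$. ∎

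To handle the ranks, write $\widehat F_j=\widehat\Gamma_j\circ F_j$, where $\widehat\Gamma_j$ is the rescaled empirical distribution function of the $j$-th coordinates of the $U_i$. Let $\Gamma_j$ be the linear interpolant of their ordinary empirical distribution function on a regular grid of mesh $1/\lceil h^{-2}\rceil$.

By Bernstein's inequality and a union bound, with probability tending to one, $|(P_N-P)(U_j\in J)|\lesssim\{(|J|\vee h^2)\log n/n\}^{1/2}$ for all intervals $J$. For a suitable $A$, this yields

$$\Gamma_j-\mathrm{id}\in\mathcal Z,\qquad\|\Gamma_j-\mathrm{id}\|_\infty\lesssim\delta h^{1/2},\qquad\|\Gamma_j-\widehat\Gamma_j\|_\infty\lesssim\delta h^{3/2}. \tag{A.8}$$

Let $\Gamma=(\Gamma_0,\dots,\Gamma_d)$ act coordinatewise, and put $V^*=\widehat V\circ\Gamma$. From now on, $R_e$ and $\beta$ are evaluated at $\widetilde V=V^*$.

**Lemma A.4.** *There is a constant $A$ such that, with probability tending to one, every oriented edge satisfies $\widehat H_e-H_e\in\mathcal Z$ and $\|\widehat c_e-c_e\|_h\lesssim\varepsilon$. Furthermore, uniformly on $[0,1]^{d+1}$,*

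$$V^*_{a|D\cup b}-V_{a|D\cup b}=\Lambda_{a|D\cup b}+O(\lambda\delta), \tag{A.9}$$

$$\widehat c_e(V_e^*)/c_e(V_e)=1+L_e+(R_e/c_e)(V_e)+O(\lambda\delta). \tag{A.10}$$

*Proof.* We use induction over the trees, enlarging $A$ once per tree. The induction hypothesis at $e$ has three parts:

- $\widehat V_e$ has a bounded Lipschitz constant;
- $V_e^*$ is a component of an element of $\mathcal W$;
- $V_e^*-V_e=(\Lambda_{a|D},\Lambda_{b|D})+O(\lambda\delta)$.

In the first tree this follows from (A.8). In later trees it follows from the conclusions for earlier trees. Together with (A.3), it implies

$$V_e^*-V_e+\beta(V_e)=\Lambda_e^\circ+O(\lambda\delta). \tag{A.11}$$

We drop the subscript $e$ for the rest of the proof.

*Step 1: the kernel estimators.* By (A.8), $\widehat V(\widehat U_i)-V^*(U_i)=O(\delta h^{3/2})$, and both points lie within $h$ of $V(U_i)$. Replacing the former by the latter changes $\widehat p$ by $O_h(h^{-3}\cdot\delta h^{3/2}\cdot h^2\Xi)=O_h(\lambda\delta)$. Thus, before truncation,

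$$\widehat p=c+\xi+R+P\{\boldsymbol K(\cdot,V^*)-\boldsymbol K(\cdot,V)\}+O_h(\lambda\delta).$$

Put $k_a(v)=\int K_h(v,v')\beta_a'(v')\,dv'$ and define $k_b(w)$ likewise. Let $q=\int\boldsymbol K(\cdot,z)(\nabla c^{\mathsf T}\beta)(z)\,dz$. By (A.2),

$$\|k_a\|_h+\|k_b\|_h\lesssim\varepsilon,\qquad\|q\|_h\lesssim\delta,\qquad q=\nabla c^{\mathsf T}\beta+O(\delta h^{1/2}).$$

Since $c$ is Lipschitz, smoothing $c\beta_a'$ with $\boldsymbol K$ gives $ck_a+O_h(h\varepsilon)$. Hence (A.4) yields

$$\widehat p=c\,(1+k_a+k_b)+q+\xi+R+O_h(\lambda\delta). \tag{A.12}$$

The marginal densities of $V^*$ are exactly $1+\beta_a'$ and $1+\beta_b'$. The same argument, with the bounds on $R_1$ and $R_2$, gives

$$\widehat p_1=1+k_a+\xi_1+O_h(\lambda\delta),\qquad\widehat p_2=1+k_b+\xi_2+O_h(\lambda\delta).$$

In particular, the truncation is inactive and $\|\widehat c-c\|_h\lesssim\varepsilon$. The terms $k_a$ and $k_b$ cancel to first order in the ratio, so

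$$\widehat c-c=\nabla c^{\mathsf T}\beta+\xi-c\,(\xi_1+\xi_2)+R+O(\lambda\delta).$$

Since $\mathrm{Lip}(\widehat c-c)\lesssim\varepsilon/h\le\lambda$,

$$\widehat c(V^*)-c(V)=(\widehat c-c)(V)+\nabla c(V)^{\mathsf T}(V^*-V)+O(\lambda\delta).$$

The last two displays and (A.11) prove (A.10).

*Step 2: membership of $\mathcal Z$.* By (C4), $\int_0^vK_h(v',v'')\,dv'$ is bounded, and it equals $\mathbb 1(v''\le v)$ unless $v''$ is within $2h$ of $0$, $v$ or $1$. Therefore

$$\int_0^vk_a=\beta_a(v)+O(h\varepsilon). \tag{A.13}$$

This gives $|\int_Jk_a|\lesssim\delta|J|^{1/2}$ for every interval $J$. For $|J|\ge h$, use (A.2) and (A.13). For $|J|<h$, use $|k_a|\lesssim\varepsilon$.

Integration by parts gives the same bound for $\int_Jc(v,w)k_a(v)\,dv$. The Lipschitz constant of this integral in $w$ is $O(\varepsilon|J|)$. Write $H_J(w)=\int_Jc(v,w)\,dv$. By (A.12) and Lemma A.3,

$$\int_J\widehat p(v,\cdot)\,dv=H_J\,(1+k_b)+Q_J,\qquad\|Q_J\|_h\lesssim\delta|J|^{1/2}.$$

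The increment of $Z=\widehat H-H$ over $J$ is therefore

$$\frac{Q_J-H_JQ_{[0,1]}}{1+k_b+Q_{[0,1]}}=O_h(\delta|J|^{1/2}). \tag{A.14}$$

Also, $\partial_1Z=\widehat p/\int_0^1\widehat p\,dv-c=O(\varepsilon)$, and $Z$ vanishes at $v=0$ and $v=1$. Thus $Z\in\mathcal Z$ for a larger $A$.

*Step 3: expansion of $\widehat H$.* Integration by parts and (A.13) give

$$\int_0^v\{ck_a+(\partial_1c)\beta_a\}\,dv'=c(v,w)\beta_a(v)+O(\lambda\delta).$$

Consequently,

$$Q_{[0,v]}(w)=(\nabla H^{\mathsf T}\beta)(v,w)+\int_0^v\xi(v',w)\,dv'+O(\lambda\delta).$$

The first term vanishes at $v=1$, because $\beta_a(1)=0$ and $H(1,\cdot)=1$. By (A.14), $Z=\nabla H^{\mathsf T}\beta+\zeta+O(\lambda\delta)$. Finally, $\mathrm{Lip}(Z)\lesssim\delta/h$, so

$$\widehat H(V^*)-H(V)=Z(V)+\nabla H(V)^{\mathsf T}(V^*-V)+O(\delta^2/h+\delta^{3/2}).$$

Now (A.1), (A.11) and (3.1) give (A.9). ∎

### Proof of Theorem 3.1

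*The parameter in model SP.* By Lemma A.4, (A.8) and Lemma A.1 with constant $\Upsilon$,

$$\frac1N\sum_iS_\theta(\widehat{\boldsymbol V}(\widehat U_i))=P_NS_\theta(\boldsymbol V)+P\{S_\theta(\boldsymbol V^*)-S_\theta(\boldsymbol V)\}+O_p(\lambda\delta).$$

The first term on the right is $O_p(n^{-1/2})$. By (A.9), the whole expression equals $-\Omega\Lambda_\theta+O_p(\lambda\delta)$, which is $O_p(\delta)$. Consistency of $\widehat\theta$ and a first-order Taylor expansion give $\widehat\theta-\theta=O_p(\delta)$. The averaged Jacobian in that expansion is then $\Omega+O_p(\delta)$. Hence $\widehat\theta-\theta=\Lambda_\theta+O_p(\lambda\delta)$.

*The weights.* Put $w_{\boldsymbol x}(t)=\widehat c(\Gamma(u_{\boldsymbol x}(t)))$ and $d_{\boldsymbol x}(t)=w_{\boldsymbol x}(t)/c(u_{\boldsymbol x}(t))-1$. In model SP, $\boldsymbol V(u_{\boldsymbol x}(t))$ stays in $[M^{-2},1-M^{-2}]^d$, near which $\log c_\theta$ has bounded derivatives up to order two. In both models, each estimated factor has relative error $O_p(\varepsilon)$. Multiplying the expansions gives, uniformly in $t$ and $\boldsymbol x$,

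$$d_{\boldsymbol x}(t)=L(u_{\boldsymbol x}(t))+\sum_e(R_e/c_e)(\gamma_{e,\boldsymbol x}(t))+O_p(\lambda\delta),\qquad d_{\boldsymbol x}(t)=O_p(\varepsilon). \tag{A.15}$$

By Lemma A.4, the Lipschitz constant of $w_{\boldsymbol x}$ is $O_p(1)$, uniformly in $\boldsymbol x$.

*The weighted distribution function.* All bounds below are uniform in $\boldsymbol x$ and $\tau$, which we suppress. Write $F$ and $f$ for the conditional distribution function and density of $T$. Let $\widehat F$ be the distribution function of the $Y_i$ under the normalised weights in (2.2), so that $\widehat m=\inf\{y:\widehat F(y)\ge\tau\}$.

By (C3) and (A.8), replacing the weight of each uncensored observation by $\omega(U_{0i})w(U_{0i})$ causes an average absolute error $O_p(\nu_n)$, where $\nu_n=\lambda\delta+\varrho_n$. The function $\omega$ is monotone and bounded, so $\omega w\mathbb 1_{[0,t]}$ has total variation $O_p(1)$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality show that its empirical mean differs from its integral by $O_p(n^{-1/2})$. This bound applies although $w$ depends on the data.

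Normalising, and using (2.3) and $\varepsilon^2\lesssim\lambda\delta$, we obtain uniformly in $y$

$$\widehat F(y)=F(y)+\Psi(y)+O_p(\nu_n),\qquad\Psi(y)=\int_0^1\{\mathbb 1(t\le F_0(y))-F(y)\}\,\pi(t)\,d_{\boldsymbol x}(t)\,dt .$$

Here $\|\Psi\|_\infty=O_p(\varepsilon)$ and $|\Psi(y)-\Psi(y')|\le2\|d_{\boldsymbol x}\|_\infty|F(y)-F(y')|$.

*Inversion.* For a fixed $A'>0$, put $y_\pm=m-\Psi(m)/f(m)\pm A'\nu_n$. By (C2),

$$\widehat F(y_\pm)=\tau\pm A'f(m)\nu_n+O_p(\nu_n)+O_p\{(\varepsilon+A'\nu_n)^2\},$$

where the stochastic bounds do not depend on $A'$. Since $\varepsilon^2\lesssim\nu_n\to0$, a large $A'$ makes the limiting probability of $\widehat F(y_-)<\tau<\widehat F(y_+)$ arbitrarily close to one. Thus

$$\widehat m-m=\frac1{f(m)}\int_0^1\psi\,\pi\,d_{\boldsymbol x}\,dt+O_p(\nu_n).$$

Insert (A.15). If $0\notin\{a,b\}\cup D$, the curve $\gamma_e$ is constant, and the term in $R_e$ vanishes because $\int\psi\pi=0$. For the other edges, $\psi\pi/c_e(\gamma_e)$ is bounded and has bounded variation. Integration by parts and Lemma A.3 then bound the term in $R_e$ by $O_p(\lambda r_n)$. Since $\lambda\delta+\lambda r_n\lesssim n^{-\kappa}r_n$, the representation follows.

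*The size of $\mathcal L_n$.* Consider the contribution of $(\xi_e/c_e)(\gamma_e)$. It is zero if $0\notin\{a,b\}\cup D$. Otherwise it equals $\int\xi_e\,d\mu$ for a nonrandom signed measure of bounded mass with $\mathcal E(\mu)\lesssim I(h)$. Its mean is $O(h^s)$, and its variance is $O(I(h)/(Nh^2))$ by (A.5). Its supremum is $O_p(r_n\sqrt{\log n})$ by Lemma A.3 and integration by parts.

Every other term of $L$ is built from the $\xi_{e,k}$ and from integrals of $\xi_e$ over segments. The only operations involved are finite sums, multiplication by bounded nonrandom functions, and averaging. These terms therefore have mean $O(h^s)$, standard deviation $O((Nh)^{-1/2})$ and supremum $O_p(\delta)$. As $I(h)\ge h$, the proof is complete. ∎

### Proof of Corollary 3.2

The remainder in Theorem 3.1 is $o_p((nh)^{-1/2})$. Write $f(m)\mathcal L_n=P_N\ell$, where $\ell$ is a nonrandom function. Put $u_j=F_j(x_j)$ and

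$$a_j(t)=\frac{\psi(t)\pi(t)}{c_{j0}(u_j,t)},\qquad a_{j,h}(t')=\int_0^1a_j(t)K_h(t,t')\,dt.$$

The term $\xi_{j0,1}(u_j)$ is constant in $t$, so it integrates to zero against $\psi\pi$. The contribution of a single observation $U$ to $\xi_{j0,2}(t)$ or $\zeta_{j0}(v,t)$ is $O(1+|K_h(t,U_0)|)$, uniformly in $v$. It is therefore bounded after integration over $t$. The same holds for the contribution to $\Lambda_\theta$, since the response coordinate is uniform under $P$. Hence

$$\ell(U)=\sum_{j=1}^d\ell_j(U)+O(1),\qquad\ell_j(U)=K_h(u_j,U_j)\,a_{j,h}(U_0). \tag{A.16}$$

The functions $a_{j,h}$ are uniformly bounded and converge to $a_j$ almost everywhere. By dominated convergence,

$$h\,P\ell_j^2\to\int K^2\int_0^1a_j^2(t)\,c_{j0}(u_j,t)\,dt .$$

We have $P|\ell_j|=O(1)$. For $j\ne k$ we also have $P|\ell_j\ell_k|=O(1)$, because (C1) and (C5) bound the density of $(U_j,U_k)$ near $(u_j,u_k)$. Therefore $h\,\mathrm{Var}(\ell)\to\mathbb P(\Delta=1)f^2(m)\sigma^2$.

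Lindeberg's condition holds since $\|\ell\|_\infty\lesssim h^{-1}=o((n/h)^{1/2})$. As $N/n\to\mathbb P(\Delta=1)$, the result follows. ∎

### Proof of Corollary 3.3

(i) The derivative $\gamma_e'$ is $1/2$-Hölder with a bounded constant. We can therefore split $[0,1]$ into a bounded number of intervals, on each of which one coordinate of $\gamma_e'$ has constant sign and modulus at least $1/(2M)$. The curve thus spends time $O(h)$ in any ball of radius $4h$. So $I(h)\lesssim h$, and Theorem 3.1 applies.

(ii) For this structure, $\boldsymbol V(U)$ is independent of $U_0$. For every edge beyond the first tree, $V_e(U)$ is a function of $\boldsymbol V(U)$, and the conditioning set contains $0$.

The bound $O(1+|K_h(t,U_0)|)$ on the contributions of the $\zeta_{j0}$ is preserved by the recursion (3.1), because each centring averages over a uniform $t$. Thus (A.16) holds up to an additional function of $\boldsymbol V(U)$, and

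$$\mathrm{Var}(\ell)\ge\mathbb E\,\mathrm{Var}\Big(\sum_j\ell_j+O(1)\Bigm|\boldsymbol V\Big).$$

Put $g_j(t)=H_{j0}(u_j,t)$. By independence, $|\mathbb E(\ell_j|\boldsymbol V)|\lesssim h^{-1}\mathrm{Leb}\{t:|g_j(t)-V_{j|0}|\le Mh\}$. The second moment of this bound is

$$\lesssim h^{-1}\,\mathrm{Leb}\{(t,t'):|g_j(t)-g_j(t')|\le2Mh\}=o(h^{-1}),$$

since the level sets of $g_j$ are null. The moment calculations for the $\ell_j$ in the previous proof remain valid, because $c$ is bounded.

Define $\sigma_n^2=h\,\mathrm{Var}(\ell)/\{\mathbb P(\Delta=1)f^2(m)\}$. We have shown that $\liminf\sigma_n^2\ge\sigma^2$, and $\sigma_n$ is bounded by Theorem 3.1. Lindeberg's condition holds because $\|\ell\|_\infty\lesssim h^{-2}$ and $nh^3\to\infty$. ∎

### Proof of Theorem 3.4

*Upper bounds.* Both bandwidths satisfy (C4), since $2s+1>4$. We have $I(h)=h$ if $E_0=\emptyset$, and $I(h)\lesssim1$ in every case. Theorem 3.1 and Chebyshev's inequality give the stated rates, uniformly over the class.

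*Lower bounds.* We use Le Cam's two-point argument. If $n\chi^2(P_1,P_0)\le\log2$, then the total variation distance between the $n$-fold products is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}\le\frac12$. Under one of the two laws, any estimator then errs by at least half the distance between the two targets, with probability at least $1/4$.

Let $T$ be uniform on $[0,1]$ and $X_j$ uniform on $[x_j-\frac12,x_j+\frac12]$, so that $F_j(x_j)=\frac12$. Fix a smooth function $\varphi$ supported in $[-1,1]$, with $\int\varphi=0$ and $\varphi(0)=1$. Let $\alpha>0$ be a small constant. All copulas not mentioned below are independence copulas.

*First two rows.* Let $h=n^{-1/(2s+1)}$, and let $P_0$ be the law with independent coordinates. The first tree contains an edge $(j,0)$. Define $P_1$ by

$$c_{j0}(v,t)=1+\alpha h^s(1-2t)\,\varphi\big((v-\tfrac12)/h\big).$$

This is a copula density. For small $\alpha$ and large $n$, both laws belong to $\mathcal P$, and $n\chi^2\lesssim\alpha^2nh^{2s+1}=\alpha^2$. The conditional densities of $T$ at $\boldsymbol x$ are $1$ and $1+\alpha h^s(1-2t)$. The two distribution functions differ at $\tau$ by $\alpha h^s\tau(1-\tau)$. The two quantiles are therefore at distance $\gtrsim h^s$.

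*Third row.* Let $h=n^{-1/(2s+2)}$, and choose $e=(a,b|D)\in E_0$ in the lowest possible tree. There is an edge $e'=(a,k|D\setminus k)$. Minimality of $e$ forces $k=0$.

Take a smooth function $g$ supported in $[0,\tau]$, with $\int g=0$ and small Hölder norm, that equals a constant $g^*>0$ on some interval. Under both laws, let

$$c_{e'}(v,t)=1+g(t)(2v-1).$$

All pair copulas in trees below $e'$ are independence copulas, and so are the others in the tree of $e'$. Hence $V_{e'}(u)=(u_a,u_0)$ and $V_{b|D}(u)=u_b$. It follows that

$$\gamma_{e,\boldsymbol x}(t)=\big(\tfrac12-\tfrac14g(t),\ \tfrac12\big).$$

This curve pauses at the point $z=(\frac12-\frac14g^*,\frac12)$. Let $c_e=1$ under $P_0$. Under $P_1$, let

$$c_e(v,w)=1+\alpha h^s\varphi\big((v-z_1)/h\big)\,\varphi\big((w-z_2)/h\big).$$

The likelihood ratio is $c_e(V_e)$, and $V_e$ is uniform on the square under $P_0$. So $n\chi^2\lesssim\alpha^2nh^{2s+2}=\alpha^2$.

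Since $c_{e'}(\frac12,t)=1$, the conditional density of $T$ at $\boldsymbol x$ equals 1 under $P_0$. Under $P_1$ it is proportional to

$$1+\alpha h^s\varphi\big(\{g^*-g(t)\}/(4h)\big).$$

This function has Lipschitz constant $O(h^{s-1})$. Both laws thus belong to $\mathcal P$ for small $\alpha$ and large $n$.

As $h\to0$, the factor $\varphi(\{g^*-g(t)\}/(4h))$ converges boundedly to the indicator of $\{g=g^*\}$. This set lies in $[0,\tau]$ and has positive measure. Under $P_1$, therefore,

$$F_{T|\boldsymbol X}(\tau|\boldsymbol x)-\tau=\alpha h^s\big[(1-\tau)\,\mathrm{Leb}\{g=g^*\}+o(1)\big].$$

The two quantiles are at distance $\gtrsim h^s=n^{-s/(2s+2)}$. ∎
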